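\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\setX}{\mathbb X}
\newcommand{\setB}{\mathbb B}
\newcommand{\setS}{\mathbb S}
\newcommand{\cell}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Exponentially Many Solutions along the Homotopy of a Gaussian Bimatrix Game: A Sharp Limit for the Critical-Value Gap Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Zhu and Zhang solve a non-monotone affine variational inequality by following $F_t(z)=tz+(1-t)F(z)$ from $t=1$ to $t=0$, using proximal gradient steps on a gap function. Their convergence theorem assumes that the nonzero critical values of the gap function stay away from zero. We determine how far along the homotopy this assumption holds for $n\times n$ bimatrix games with independent $N(0,1/n)$ payoffs. For each fixed $0<t<\sqrt2-1$, with probability tending to one, the problem at time $t$ has exponentially many solutions and the assumption fails on $[t,1]$. For each fixed $t>\sqrt2-1$, with probability tending to one, the assumption holds on $[t,1]$, the solution is unique, and a level-set error bound holds with a dimension-free constant. Such a transition was predicted by Galla with non-rigorous methods. Our lower bound has an explicit exponent and counts the exact solutions of a typical game. It rests on a weighted second moment and on a concentration inequality for the logarithm of the number of solutions.
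\end{abstract}

\section{Introduction}

Let $\setX$ be a polytope and $F$ an affine mapping. For $t\in[0,1]$ put $F_t(z)=tz+(1-t)F(z)$, and consider
\[
\mbox{(VIP$_t$)}\qquad\mbox{find $z^*\in\setX$ such that }\langle F_t(z^*),z-z^*\rangle\ge0\quad\forall z\in\setX .
\]
Denote its solution set by $\setS_t$. For a fixed $\lambda>0$, the gap function of Fukushima~\cite{F92} is
\[
g_t(z)=\max_{w\in\setX}\Big[\langle F_t(z),z-w\rangle-\frac1{2\lambda}\|z-w\|^2\Big].
\]
It is nonnegative on $\setX$ and vanishes there exactly on $\setS_t$. A point $z\in\setX$ is \emph{critical} if $0\in\nabla g_t(z)+\mathcal N_\setX(z)$, where $\mathcal N_\setX$ is the normal cone.

Zhao, Zhu and Zhang~\cite[Algorithm~3]{ZZZ} lower $t$ in stages, and at each stage they minimize $g_t$ by the proximal gradient (PG) method. Their global convergence result \cite[Theorem~4]{ZZZ} needs no Minty solution. It relies instead on their Assumption~3, which is the case $t_0=0$ of the following condition.

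\begin{definition}[Gap condition]
The gap condition holds on $[t_0,1]$ if there is $\sigma>0$, possibly depending on the instance, such that for all $t\in[t_0,1]$ every critical point $z\notin\setS_t$ has $g_t(z)>\sigma$.
\end{definition}

Random bimatrix games are a main test family in \cite[Section~5.2]{ZZZ}, and the method succeeds on the small games tried there. We ask how far the gap condition extends when the game is large.

\subsection{Gaussian bimatrix games}

Let $A,B\in\RR^{n\times n}$ have independent $N(0,1/n)$ entries. The game with payoff matrices $-A$ and $-B^\top$ corresponds to
\[
F(z)=Mz,\qquad M=\begin{pmatrix}0&A\\B&0\end{pmatrix},\qquad
\setX=\{z=(x,y)\in\RR_+^{2n}:\one^\top x=\one^\top y=\sqrt n\}.
\]
We have scaled the simplices by $\sqrt n$, which multiplies $g_t$ by $n$. Put
\[
s=\frac t{1-t},\qquad t_c=\sqrt2-1,
\]
so that $t=t_c$ means $s^2=1/2$. For comparison, the monotone range of $F_t$ is asymptotically $t\ge2-\sqrt2$.

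For a standard normal variable $\xi$, define
\[
p(a)=\PP(\xi>a),\qquad m(a)=\EE(\xi-a)_+,\qquad q(a)=\EE(\xi-a)_+^2 .
\]
These functions satisfy $q'=-2m$, $m'=-p$ and $p=q+am$. Let $a_s$ solve $q(a_s)=s^2$, and set
\[
p_s=p(a_s),\qquad \Sigma(s)=p_s\log(p_s/s^2)-p_s+s^2 .
\]
If $s^2<1/2=q(0)$, then $a_s>0$. Hence $p_s>s^2$ and $\Sigma(s)>0$.

\subsection{Existing results on random equilibrium problems}

\paragraph{Predictions.} Opper and Diederich~\cite{OD92} found a phase transition in random replicator systems. The closest work is that of Galla~\cite{G07}. For random bimatrix games with a self-interaction term, he predicted a passage from one equilibrium to exponentially many. For Lotka--Volterra systems, Ros et al.~\cite{R23} predicted that the typical number of equilibria is exponentially smaller than the mean number, but that the two exponents agree at the support size given by the cavity method. Our $p_s$ is the analogue of that support size. These works use non-rigorous methods of statistical physics.

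\paragraph{Rigorous results.} Uniqueness for random Lotka--Volterra complementarity problems is established in the monotone range; see the survey~\cite{A22}. McLennan and Berg~\cite{MB05} computed the growth of the \emph{expected} number of Nash equilibria, which does not bound the typical number from below. Second moments give typical counts for certain rotation-invariant fields on spheres~\cite{S17,K22}. For multi-species spherical spin glasses, Huang and Sellke~\cite{HS23} obtain a sharp threshold for \emph{approximate} critical points. They leave open a high-probability lower bound on the number of exact ones. We know of no proof in the literature of Galla's transition.

\subsection{Main contributions and outline of the paper}

Our main result is the following lower bound.

\begin{theorem}[Below the threshold]\label{thm:low}
Fix $t\in(0,t_c)$ and $\delta>0$. With probability tending to one as $n\to\infty$, the Gaussian game satisfies
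\[
e^{(\Sigma(s)-\delta)n}\le|\setS_t|\le4^n,
\]
and the gap condition fails on $[t,1]$ for every $\lambda>0$.
\end{theorem}

The second theorem shows that $t_c$ is the exact threshold.

\begin{theorem}[Above the threshold]\label{thm:up}
Fix $t_0\in(t_c,1)$ and $\lambda>0$. There are $\sigma,c,C>0$ such that, for all large $n$, the Gaussian game has the following properties with probability at least $1-e^{-cn}$. For every $t\in[t_0,1]$ we have $|\setS_t|=1$ and
\begin{equation}\label{eq:KL}
g_t(z)\le C\dist^2\big(0,\nabla g_t(z)+\mathcal N_\setX(z)\big)\qquad\mbox{whenever $z\in\setX$ and $g_t(z)\le\sigma$.}
\end{equation}
In particular, the gap condition holds on $[t_0,1]$. Continuation with a fixed schedule reaches $g_{t_0}\le\varepsilon$ in at most $C\log(1/\varepsilon)$ PG steps, for every $\varepsilon\in(0,1/2]$.
\end{theorem}

Thus \cite[Theorem~4]{ZZZ} applies to a vanishing fraction of large Gaussian games, although its hypothesis survives well beyond the monotone range. We do not claim that the algorithm itself fails below $t_c$, since it might jump between branches. We also make no claim about the number of solutions at $t=0$ or $t=t_c$.

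Section~\ref{sec:pre} contains preliminaries. Sections~\ref{sec:low} and~\ref{sec:up} prove Theorems~\ref{thm:low} and~\ref{thm:up}. The technical lemmas are proved in the appendices. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. We use standard Gaussian concentration~\cite{BLM} without further comment.

\section{The Gap Condition, Cells, and Determinants}\label{sec:pre}

\subsection{The gap condition forces connectedness}

Let $\Pi$ denote the projection onto $\setX$.

\begin{lemma}\label{lem:conn}
If the gap condition holds on $[t_0,1]$, then $\setS_t$ is connected for every $t\in[t_0,1]$.
\end{lemma}

\begin{proof}
The gradient $\nabla g_t$ is Lipschitz. For a small step $\alpha$, the PG map $G_t(z)=\Pi(z-\alpha\nabla g_t(z))$ is continuous and fixes exactly the critical points. At a noncritical $z$, we have $g_t<g_t(z)$ on the segment $(z,G_t(z)]$.

The set $\setS_1$ is a point, and $g_t(z)$ is jointly continuous. So it suffices to show that $\setS_{t'}$ is connected whenever $\setS_t$ is connected and $|g_t-g_{t'}|\le\sigma/2$ on $\setX$.

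Let $\Gamma=\{z\in\setX:g_t(z)\le\sigma/2\}$. A minimizer of $g_t$ on a component of $\Gamma$ is critical, and hence belongs to $\setS_t$. Therefore $\Gamma$ is connected. Moreover $\setS_{t'}\subset\Gamma\subset\{g_{t'}\le\sigma\}$. Cluster points of PG are critical, so $g_{t'}\circ G_{t'}^j$ decreases to zero on $\Gamma$ as $j\to\infty$. By Dini's theorem the convergence is uniform. The connected sets $G_{t'}^j(\Gamma)$ thus contain the compact set $\setS_{t'}$ and eventually lie in any given neighborhood of it. Hence $\setS_{t'}$ is connected.
\end{proof}

\subsection{The normal map and its cells}

Fix $s>0$. The projection $\Pi$ is a bijection from the zeros of
\[
\Psi(u)=u+M\Pi(u)/s,\qquad u=(u^1,u^2)\in\RR^n\times\RR^n,
\]
onto $\setS_t$. We write $N=|\setS_t|$. In each block, $\Pi$ subtracts a scalar threshold from all entries and takes positive parts.

A \emph{support} $T=(T_1,T_2)$ is a pair of nonempty subsets of $\{1,\dots,n\}$, of sizes $k_1,k_2$. Let $E_T$ be the tangent space of the corresponding face of $\setX$, and let $P_T$ be the orthogonal projector onto $E_T$. Put $T(u)=\supp\Pi(u)$. The \emph{cell} $\cell_T$ is the closure of $\{u:T(u)=T\}$. It is a polyhedron defined by at most $2n$ inequalities.

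On $\cell_T$, the maps $\Pi$ and $\Psi$ agree with affine maps $\Pi_T$ and $\Psi_T$. Here $\Pi_T(u)$ is the barycenter of the face plus $P_Tu$, and $\Psi_T$ has Jacobian
\[
J_T=I+MP_T/s .
\]
Let $K_T=P_TJ_T|_{E_T}$ be the compression of $J_T$ to $E_T$. Almost surely, every $J_T$ is invertible and no zero of $\Psi$ lies on the boundary of a cell. Indeed, by Cramer's rule these statements follow from the nonvanishing of finitely many polynomials in $M$, each of which is nonzero at $M=0$. In particular, $N\le4^n$.

If $\one^\top y=\sqrt n$, then
\begin{equation}\label{eq:angle}
\|y\|\ge1,\qquad \langle v,y\rangle^2\le\|v\|^2(\|y\|^2-1)\quad\mbox{whenever }\one^\top v=0 .
\end{equation}
Fix $u$ and write $(x,y)=\Pi_T(u)$. Conditionally on $\Psi_T(u)=e$, the matrices $A$ and $B$ remain independent, and
\begin{equation}\label{eq:cond}
A=s(e^1-u^1)\frac{y^\top}{\|y\|^2}+A'\Big(I-\frac{yy^\top}{\|y\|^2}\Big)
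\end{equation}
in law, where $A'$ is an unconditioned copy of $A$. The formula for $B$ is symmetric.

\begin{lemma}\label{lem:bound}
There is a constant $R$ such that, with probability at least $1-e^{-cn}$, we have $\|M\|\le3$, and every $u$ with $\|\Psi(u)\|\le\|\Pi(u)\|/4$ satisfies $\|u\|\le R$.
\end{lemma}

\begin{proof}
Take $\kappa>0$ small. By a union bound, with probability at least $1-e^{-cn}$ we have $\|M\|\le3$, and all square submatrices of $A$ and $B$ of order $\lceil\kappa n\rceil$ have norm at most $s/4$.

Let $z=\Pi(u)$. After its $\lceil\kappa n\rceil$ largest entries are removed, each block of $z$ has squared norm at most $1/\kappa$. Hence $|z^\top Mz|\le s\|z\|^2/4+C\|z\|$. Let $z_0$ be the barycenter of $\setX$. The projection inequality gives
\[
\|z\|^2-2=\langle z,z-z_0\rangle\le\langle\Psi(u)-Mz/s,\,z-z_0\rangle\le\|z\|^2/2+C\|z\|.
\]
This bounds $z$, and therefore also $u=\Psi(u)-Mz/s$.
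\end{proof}

We may assume $R\ge2+2/m(a_s)$. Put $\setB=\{u:\|u\|\le R+1\}$.

\subsection{Determinants and nearby cells}

Write $(k)_j=k(k-1)\cdots(k-j+1)$. For $b>0$ define $h_b(T)$ by
\[
e^{2h_b(T)}=\max_j\frac{(k_1)_j(k_2)_j}{(bn^2)^j}
=\prod_{0\le j<\min(k_1,k_2)}\max\Big\{1,\frac{(k_1-j)(k_2-j)}{bn^2}\Big\}.
\]
The product formula shows that $h_b$ is nondecreasing and $C$-Lipschitz in $(k_1,k_2)$. For a square matrix $J$, put $\ell_\eta(J)=\frac12\log\det(J^\top J+\eta^2I)$.

\begin{lemma}\label{lem:det}
Let $n^{-1/5}\le\eta\le1$. With probability at least $1-e^{-n}$, all supports $T$ satisfy
\[
|\ell_\eta(J_T)-h_{s^4}(T)|\le C\eta n,
\]
where $C$ depends only on $s$.
\end{lemma}

Let $\rho(u)$ be the density of the random vector $\Psi(u)$ at $0$. With $(x,y)=\Pi(u)$, it equals the density at $u$ of
\[
N\big(0,\|y\|^2I/(s^2n)\big)\otimes N\big(0,\|x\|^2I/(s^2n)\big).
\]
Call $u$ \emph{$(r,\beta)$-crowded} if some $T$ with $\dist(u,\cell_T)\le r$ differs from $T(u)$ in more than $\beta n$ indices.

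\begin{lemma}\label{lem:crowd}
Fix $\beta,\Lambda>0$. For every sufficiently small fixed $r>0$, the following hold.

{\rm(i)} The integral of $\rho$ over the $(r,\beta)$-crowded points of $\setB$ is at most $e^{-\Lambda n}$.

{\rm(ii)} With probability at least $1-e^{-cn}$, every zero of $\Psi$ belongs to the deterministic set
\[
\mathcal U=\{u:\|u\|\le R,\mbox{ and at most $e^{\beta n}$ cells lie within distance $r$ of $u$}\}.
\]
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:det} and~\ref{app:crowd}.

\section{Exponentially Many Solutions Below the Threshold}\label{sec:low}

We first obtain the lower bound with inverse-polynomial probability. We then raise this probability to $1-o(1)$ by concentration.

\subsection{A weighted second moment}

We count a solution in $\cell_T$ with weight $1/|\det J_T|$. This removes the determinants from both moments. The second moment is then bounded by integrating the supremum of a low-dimensional family of densities, as in Shtarkov's universal coding bound~\cite{Sh87}.

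\begin{proposition}\label{prop:poly}
If $0<s^2<1/2$ and $\delta>0$, then $\PP(N\ge e^{(\Sigma(s)-\delta)n})\ge n^{-C}$.
\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$. Let $\mathcal T$ consist of the points $u\in\setB$ whose support sizes satisfy $|k_i/n-p_s|\le\varepsilon$ and whose distance from all cell boundaries exceeds $e^{-n^2}$. Since $\int_{s^2}^{p_s}\log(v/s^2)\,dv=\Sigma(s)$, we have
\begin{equation}\label{eq:rate}
h_{s^4}(T(u))\ge(\Sigma(s)-C\varepsilon)n\qquad(u\in\mathcal T).
\end{equation}

\textit{\underline{Step 1:} $\int_{\mathcal T}\rho\ge cn^{-2}$.}

Write $u=(r_1\omega_1,r_2\omega_2)$ with unit vectors $\omega_i$. For fixed directions, $\tau_1=\|y\|/s$ is a Lipschitz function of $r_2$, and $\tau_2=\|x\|/s$ is a Lipschitz function of $r_1$.

Choose the directions independently and uniformly. By the law of large numbers, both functions converge in probability, locally uniformly in $r>0$, to
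\[
\tau(r)=r\sqrt{q(a)}/s,\qquad\mbox{where }r\,m(a)=1 .
\]
The support fractions converge in the same sense to $p(a)$. Here $a$ increases with $r$. The function $\tau$ is increasing, because $m^2\le pq$. The ratio $\tau(r)/r$ is strictly decreasing and equals $1$ at $r_*=1/m(a_s)$. Therefore $\tau$ maps every short closed interval centered at $r_*$ into its interior.

By Brouwer's theorem, for a $1-o(1)$ fraction of directions there are $r_1,r_2$ close to $r_*$ with $r_i=\tau_i$. The radial density of $\rho$ is $\prod_i\tau_i^{-1}f(r_i/\tau_i)$, where $f$ is the density of the norm of an $N(0,I_n/n)$ vector. This product is at least $c$ within distance $1/n$ of the fixed point. We obtain mass at least $cn^{-2}$ with the required support sizes. The excluded boundary layer has volume at most $C^ne^{-n^2}$, while $\rho\le(Cn)^n$, so its mass is negligible.

\textit{\underline{Step 2:} The conditional Jacobian has a large determinant.}

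Call $T$ \emph{good} if $\smin(J_T)\ge n^{-3}$ and $\log|\det J_T|\ge h_{s^4}(T)-n^{9/10}$. We claim that, conditionally on $\Psi(u)=e$, the support $T=T(u)$ is good with probability $1-o(1)$, uniformly in $u\in\mathcal T$ and $\|e\|\le1$.

By \eqref{eq:cond}, the rows of $M$ remain independent, and $\|M\|\le C$ with probability $1-o(1)$. We use the row-distance argument for least singular values (see~\cite{RV08}). Consider row $i$ in the first block; the second block is symmetric. Choose a unit vector $v=(v^1,v^2)$, depending only on the other rows of $J_T$ and orthogonal to them. The distance from row $i$ to their span is at least
\[
|v^1_i+A_iP_Tv^2/s|,
\]
where $P_T$ acts blockwise. When $\|M\|\le C$, the other equations give $\|v^2\|\le C\|v^1\|$, and they bound the norm of $v^1$ outside coordinate $i$ by $C\|P_Tv^2\|$.

If $\|P_Tv^2\|$ is below a small constant, the displayed quantity is therefore at least $c$. Otherwise, by \eqref{eq:angle} and \eqref{eq:cond}, it is the absolute value of a Gaussian with standard deviation at least $c/\sqrt n$. So all $2n$ row distances exceed $n^{-2}$ with probability $1-o(1)$. In that case $\smin(J_T)\ge n^{-2}/\sqrt{2n}\ge n^{-3}$.

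Take $\eta=n^{-1/5}$. The perturbation in \eqref{eq:cond} has bounded rank, so by interlacing it changes $\ell_\eta$ and $\ell_{2\eta}$ by $O(\log n)$. Hence the bound of Lemma~\ref{lem:det} holds for both, with conditional probability $1-o(1)$. When $\smin(J_T)\ge n^{-3}$, a comparison of the terms for each singular value gives
\[
\ell_\eta(J_T)-\log|\det J_T|\le C\log n\,\big(\ell_{2\eta}(J_T)-\ell_\eta(J_T)\big)\le Cn^{4/5}\log n .
\]
This proves the claim.

\textit{\underline{Step 3:} The two moments.}

Let $\zeta=e^{-n^3}$, and let $\varphi$ be the density of $N(0,\zeta^2I_{2n}/n)$. Define
\[
Z=\int_{\mathcal T}\varphi(\Psi(u))\,\one\{\|\Psi(u)\|\le2\zeta,\ T(u)\mbox{ is good}\}\,du .
\]
On the ball of radius $2\zeta$, the density of $\Psi(u)$ is $(1+o(1))\rho(u)$. Steps 1 and 2 thus give $\EE Z\ge cn^{-2}$.

Next, $\EE[\varphi(\Psi(u))\varphi(\Psi(u'))]$ is the value at $(u,u'-u)$ of a centered Gaussian density. Its two blocks are independent. In the first block, the $n$ coordinate pairs are independent with covariance $Q/n$, where
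\[
Q=s^{-2}\operatorname{Gram}(y,y'-y)+\zeta^2\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.
\]
The second block has $x,x'$ in place of $y,y'$. The diagonal entries of $Q$ lie in $[\zeta^2,C]$. By \eqref{eq:angle}, its correlation coefficient lies in $[-1+c,1-c]$.

Discretize this coefficient and the logarithms of the diagonal entries with mesh $1/n$, and multiply the resulting matrices by $1+C/n$. We obtain a fixed family of $n^{O(1)}$ matrices such that every $Q$ satisfies $Q\preceq Q'\preceq(1+C'/n)Q$ for some member $Q'$. The density associated with $Q$ is then pointwise at most
\[
(\det Q'/\det Q)^{n/2}=O(1)
\]
times the density associated with $Q'$. So $\EE[\varphi(\Psi(u))\varphi(\Psi(u'))]$ is at most a constant times a sum of $n^{O(1)}$ fixed probability densities in $(u,u')$. Integrating gives $\EE Z^2\le n^C$. By the Paley--Zygmund inequality,
\[
\PP(Z\ge cn^{-2})\ge n^{-C}.
\]

\textit{\underline{Step 4:} From $Z$ to exact solutions.}

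Suppose that the integrand of $Z$ is nonzero at $u$, and let $T=T(u)$. The zero of $\Psi_T$ is within distance $2\zeta n^3<e^{-n^2}$ of $u$. It is therefore a zero of $\Psi$ in the interior of $\cell_T$. This cell contributes at most $\int\varphi(\Psi_T(u))\,du=1/|\det J_T|$ to $Z$. By \eqref{eq:rate},
\[
Z\le N\exp\big(-(\Sigma(s)-C\varepsilon)n+n^{9/10}\big).
\]
Taking $\varepsilon$ small completes the proof.
\end{proof}

\subsection{Concentration of the number of solutions}

Exact solutions can disappear under very small perturbations, so $\log N$ is not a Lipschitz function of $M$. We show instead that resampling a row creates enough new solutions to replace the old ones. The reason is that exponentially many solutions must be spread out, and a Gaussian vector lies in many members of any large, spread-out family of slabs.

Put $L=n^{1/100}$. The following lemma is proved in Appendix~\ref{app:slab}.

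\begin{lemma}\label{lem:slab}
Fix $R_1,r_1,c_1>0$. Consider finitely many $y_j\in\RR^n$, $\theta_j\in\RR$ and $\eta_j\in(0,1]$, with $\|y_j\|\le R_1$ and $|\theta_j|\le L$. Put $V=\sum_j\eta_j$. Suppose that every ball of radius $r_1$ contains $y_j$ for at most $Ve^{-c_1n}$ indices $j$. If $w\sim N(0,I_n)$, then with probability at least $1-C_1e^{-L}$,
\[
\#\{j:|\langle w,y_j\rangle-\theta_j|\le\eta_j\}\ge e^{-C_1L^{10}}V .
\]
The constant $C_1$ depends only on $R_1,r_1,c_1$.
\end{lemma}

Fix a row $i$ of $A$; rows of $B$ are treated symmetrically. Write this row as $\xi^\top/\sqrt n$, where $\xi\sim N(0,I_n)$. The $i$th equation of $\Psi(u)=0$ is
\[
\langle\xi,y\rangle=-s\sqrt n\,u_i ,
\]
and no other equation involves $\xi$. For an integer $1\le D\le1+sR\sqrt n$, let $N_D(\xi)$ count the zeros with $\|u\|\le R$ and $s\sqrt n\,|u_i|\le D$.

\begin{lemma}\label{lem:step}
Fix $s,\beta>0$. Let $\xi,\xi'$ be jointly Gaussian standard vectors, independent of the other rows, with cross-covariance $\cos(\pi/(4D))I$. Except with probability $n^Ce^{-L}$,
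\[
N_D(\xi)\ge e^{\beta n/2}\quad\Longrightarrow\quad N_D(\xi')\ge e^{-CL^{10}}N_D(\xi).
\]
\end{lemma}

\begin{proof}
Write $\cos(\pi/(4D))=1-\delta^2$, so that $c/\sqrt n\le\delta\le1/D$. There are independent standard Gaussian vectors $\xi_0,w,w'$ with
\[
\xi=\sqrt{1-\delta^2}\,\xi_0+\delta w,\qquad \xi'=\sqrt{1-\delta^2}\,\xi_0+\delta w'.
\]
We may assume that $\|\xi_0\|\le2\sqrt n$ and that $M$ without row $i$ has norm at most $3$.

\textit{\underline{Step 1:} Cutting the solution curve.}

Within each cell, the other $2n-1$ equations and the two bounds defining $N_D$ describe a segment, possibly empty. Cut each nontrivial segment into $O(n^3)$ pieces of length at most $n^{-3}$. The remaining equation for $\xi$ becomes $\langle w,y\rangle=\theta(u)$, where
\[
\theta(u)=-\big(s\sqrt n\,u_i+\sqrt{1-\delta^2}\,\langle\xi_0,y\rangle\big)/\delta .
\]
For $\xi'$, replace $w$ by $w'$. Almost surely, each counted zero lies on exactly one piece, and each piece contains at most one zero.

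The pair $(y,\theta)$ is affine on piece $j$. Let $(y_j,\theta_j)$ be its midpoint value, $(\Delta y_j,\Delta\theta_j)$ its total increment, and $d_j$ the norm of that increment. Then $d_j\le Cn^{-2}$. The other equations express $u$ as a $C$-Lipschitz function of $(y,u_i)$, so $d_j>0$.

Take $\mathcal U$ from Lemma~\ref{lem:crowd}(ii), with $\beta/10$ in place of $\beta$. Call piece $j$ \emph{eligible} if it meets $\mathcal U$ and $|\theta_j|\le L$. Let $W$ be the sum of $d_j$ over the eligible pieces. These objects depend only on $\xi_0$ and the other rows.

\textit{\underline{Step 2:} $N_D(\xi)\le e^LW$, except with probability $n^Ce^{-L}$.}

Condition first on $\xi$ and the other rows. Then $w\sim N(\delta\xi,(1-\delta^2)I)$. At a counted zero, $\theta(u)=\langle w,y\rangle$ has mean at most $\delta D\le1$ in absolute value, and bounded variance. So $|\theta(u)|>L-1$ has probability at most $e^{-cL^2}$. By Markov's inequality and Lemma~\ref{lem:crowd}(ii), at least half of the counted zeros lie on eligible pieces, except with probability $e^{-L}$.

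Now condition instead on $\xi_0$ and the other rows. If $\|w\|\le2\sqrt n$, a zero on piece $j$ requires $|\langle w,y_j\rangle-\theta_j|\le2\sqrt n\,d_j$. Since $\|y_j\|\ge1$, this has probability at most $C\sqrt n\,d_j$. Summing over the eligible pieces and applying Markov's inequality proves the claim.

\textit{\underline{Step 3:} If $W\ge e^{\beta n/3}$, then $N_D(\xi')\ge e^{-CL^{10}}W$, except with probability $n^Ce^{-L}$.}

Keep the last conditioning, and let $r_1$ be a small constant. Consider the eligible pieces whose $y_j$ lie in a given ball of radius $r_1$. Divide the range of $u_i$ into $O(1)$ intervals of length $r_1$. Since $u$ is Lipschitz in $(y,u_i)$, these pieces lie in $O(1)$ balls of radius $r$ centered in $\mathcal U$. Their number is therefore $O(n^3e^{\beta n/10})$.

Apply Lemma~\ref{lem:slab} to the eligible pieces, with $c_1=\beta/10$, $\eta_j=\vartheta d_j$ and $\vartheta=e^{-2C_1L^{10}}$. Outside its exceptional event, at least $e^{-C_1L^{10}}\vartheta W$ pieces satisfy
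\begin{equation}\label{eq:mid}
|\langle w',y_j\rangle-\theta_j|\le\vartheta d_j .
\end{equation}
Such a piece contains a zero unless
\begin{equation}\label{eq:flat}
|\langle w',\Delta y_j\rangle-\Delta\theta_j|\le2\vartheta d_j .
\end{equation}

Condition on a value of $\langle w',y_j\rangle$ satisfying \eqref{eq:mid}. By \eqref{eq:angle}, the Gaussian variable in \eqref{eq:flat} has standard deviation at least $c\|\Delta y_j\|$. If $\|\Delta y_j\|\ge d_j/(8L)$, its density is at most $CL/d_j$. Otherwise its mean has absolute value at least $d_j/2$, so its density on $[-d_j/4,d_j/4]$ is at most $C/d_j$, whatever its variance. In both cases, \eqref{eq:flat} has conditional probability at most $CL\vartheta$.

The expected number of pieces satisfying both \eqref{eq:mid} and \eqref{eq:flat} is thus at most $CL\vartheta^2W$. Except with probability $CLe^{-L}$, their number is at most
\[
e^L\vartheta^2W\le\tfrac12e^{-C_1L^{10}}\vartheta W.
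\]
This proves the claim. Steps 2 and 3 together prove the lemma.
\end{proof}

\begin{proposition}\label{prop:conc}
Fix $s,\beta>0$, and let $Y=\max\{\log N,\beta n\}$. Then $\operatorname{Var}Y\le Cn^{6/5}$, and for every fixed $k\ge2$,
\[
\|(Y-\EE Y)_+\|_k\le C_kn^{3/5}.
\]
\end{proposition}

\begin{proof}
Let $Y^{(i)}$ be obtained by replacing row $i$ of $M$ with an independent copy. Denote the two standardized rows by $\xi$ and $\tilde\xi$. Join them by the arc $\xi\cos\phi+\tilde\xi\sin\phi$, $0\le\phi\le\pi/2$, divided into $2D$ equal steps.

Apply Lemma~\ref{lem:step} to every step, for every $i$ and $D$. Outside an event of probability $e^{-L/2}$, we get
\[
N_D(\xi)\ge\tfrac12e^{\beta n}\quad\Longrightarrow\quad N_D(\tilde\xi)\ge e^{-CDn^{1/10}}N_D(\xi).
\]
The count stays above $e^{\beta n/2}$ along the arc, because $Dn^{1/10}=o(n)$. We may also assume that all zeros of the original system have norm at most $R$.

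If $N\le e^{\beta n}$, then $Y\le Y^{(i)}$ for all $i$. Otherwise, let $D_i$ be the least positive integer such that at least half of the zeros satisfy $s\sqrt n\,|u_i|\le D_i$. Averaging $s^2n\|u\|^2\le Cn$ over the zeros gives $\sum_iD_i^2\le Cn$. Hence, in either case,
\[
U:=\sum_i(Y-Y^{(i)})_+^2\le Cn^{6/5}.
\]
On the exceptional event we still have $U\le Cn^3$. Thus $\|U\|_{k/2}\le C_kn^{6/5}$.

For a function $Y$ of independent variables, the Efron--Stein inequality gives $\operatorname{Var}Y\le\EE U$. Its extension by Boucheron, Bousquet, Lugosi and Massart \cite[Theorem~2]{BBLM} gives
\[
\|(Y-\EE Y)_+\|_k\le\big(3k\,\|\EE[U\mid M]\|_{k/2}\big)^{1/2}.
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We may assume $\delta<\Sigma(s)/2$. Take $\beta=\Sigma(s)/2$. By Proposition~\ref{prop:poly},
\[
\PP\big(Y\ge(\Sigma(s)-\delta/3)n\big)\ge n^{-C}.
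\]
By Proposition~\ref{prop:conc}, $\PP(Y\ge\EE Y+\delta n/3)=O(n^{-2k/5})$ for every fixed $k$. For large $k$, these bounds force $\EE Y\ge(\Sigma(s)-2\delta/3)n$.

Chebyshev's inequality now gives $Y\ge(\Sigma(s)-\delta)n>\beta n$ with probability $1-o(1)$. On this event $Y=\log N$. The set $\setS_t$ is then finite and has more than one point. By Lemma~\ref{lem:conn}, the gap condition fails on $[t,1]$.
\end{proof}

\section{A Dimension-Free Error Bound Above the Threshold}\label{sec:up}

\subsection{Regularity of all approximate solutions}

The next two lemmas are proved in Appendices~\ref{app:mass} and~\ref{app:reg}.

\begin{lemma}\label{lem:mass}
If $s^2\ge1/2$, then $\int_\setB e^{h_{s^2/2}(T(u))}\rho(u)\,du\le n^C$.
\end{lemma}

\begin{lemma}\label{lem:reg}
For every $\zeta>0$ there is $c_1>0$ with the following property. Suppose that $k_1k_2\le(s^4-\zeta)n^2$, $u\in\setB$, $\dist(u,\cell_T)\le1$ and $\|e\|\le c_1$. Conditionally on $\Psi_T(u)=e$, we have $\det K_T>0$ and $\smin(K_T)\ge c_1$ with probability at least $1-e^{-c_1n}$.
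\end{lemma}

We combine them by a volume argument. The idea of controlling approximate solutions through a first moment appears in~\cite{HS23}.

\begin{proposition}\label{prop:reg}
Let $s^2>1/2$. There is $\varepsilon>0$ such that the following holds with probability at least $1-e^{-cn}$: whenever $\cell_T$ contains a point with $\|\Psi\|\le\varepsilon$, we have $\det K_T>0$ and $\smin(K_T)\ge\varepsilon$.
\end{proposition}

\begin{proof}
Take $\zeta=(s^4-s^2/2)/2>0$ in Lemma~\ref{lem:reg}. Call $T$ \emph{bad} if $\det K_T\le0$ or $\smin(K_T)<c_1$. There is $c_2>0$ such that, for every $T$ and all $u,e$ as in that lemma,
\begin{equation}\label{eq:gain}
e^{h_{s^4}(T)}\,\PP(T\mbox{ is bad}\mid\Psi_T(u)=e)\le e^{h_{s^2/2}(T)-c_2n}.
\end{equation}
If $k_1k_2\le(s^4-\zeta)n^2$, this follows from the lemma. Otherwise $k_1k_2>(s^2/2+\zeta)n^2$, and the factors with $j\le\zeta n/4$ in the product formula give $h_{s^2/2}-h_{s^4}\ge cn$.

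Choose small constants $\eta,\beta>0$. Then choose $r\le\eta$ from Lemma~\ref{lem:crowd}(i), with $\Lambda=3$. Put $\delta=\eta r$ and $\varepsilon=\eta\delta$. Work on the events of Lemmas~\ref{lem:bound} and~\ref{lem:det}.

Suppose that $u_0\in\cell_T$ and $\|\Psi(u_0)\|\le\varepsilon$. The ellipsoid
\[
\{u_0+\delta(J_T^\top J_T+\eta^2I)^{-1/2}v:\|v\|\le1\}
\]
lies in $\setB$ and within distance $r$ of $\cell_T$. On it, $\|\Psi_T\|\le\delta+\varepsilon$. Its volume is at least $e^{-h_{s^4}(T)-C\eta n}$ times that of a ball of radius $\delta+\varepsilon$.

For fixed $u\in\setB$ within distance $r$ of $\cell_T$, we have $\|\Pi_T(u)-\Pi(u)\|\le2r$. So the density of $\Psi_T(u)$ on $\{\|e\|\le\delta+\varepsilon\}$ is at most $e^{C\eta n}\rho(u)$. Here $C$ depends only on $s$. By Fubini's theorem and \eqref{eq:gain}, the probability that some bad $T$ has such a point $u_0$ is at most
\[
e^{-cn}+e^{(C\eta-c_2)n}\int_\setB\ \sum_{T:\,\dist(u,\cell_T)\le r}e^{h_{s^2/2}(T)}\rho(u)\,du .
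\]
The sum is always at most $8^n$, so the crowded points contribute at most $1$ to the integral. At every other point, the sum is at most $\exp(h_{s^2/2}(T(u))+C\beta\log(1/\beta)n)$. For small $\eta$ and $\beta$, Lemma~\ref{lem:mass} makes the whole bound exponentially small.
\end{proof}

\subsection{From regularity to the error bound}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Write $M_t=tI+(1-t)M$. Recall that $\nu\in\mathcal N_\setX(z)$ means that, in each block, $\nu$ attains its maximum at every index of $\supp z$.

\textit{\underline{Step 1:} Uniform regularity.}

There is $\varepsilon>0$ such that the following holds with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(R)] Let $t\in[t_0,1]$, $z\in\setX$, $\nu\in\mathcal N_\setX(z)$ and $\|F_t(z)+\nu\|\le\varepsilon$. Then $\|z\|\le C$. For every $T\supset\supp z$ on which $\nu$ is blockwise constant, the compression of $M_t$ to $E_T$ has positive determinant and least singular value at least $\varepsilon$.
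\end{itemize}
For $t\ge4/5$, this follows from strong monotonicity, since $\|M\|\le3$. For a fixed $t\le4/5$, put $u=z+\nu/t$. Then $u\in\cell_T$, $\Psi(u)=(F_t(z)+\nu)/t$, and the compression equals $tK_T$. So Lemma~\ref{lem:bound} and Proposition~\ref{prop:reg} apply.

Changing $s$ to a nearby $s'$ changes $\Psi(u)$ by $O(|s-s'|)\|\Pi(u)\|$, and it changes $K_T$ by $O(|s-s'|)$. The conclusions therefore persist, with a smaller $\varepsilon$, on a neighborhood of $t$ that does not depend on $n$. Finitely many such neighborhoods cover the remaining range.

\textit{\underline{Step 2:} The error bound.}

Let $g_t(z)\le\sigma$, with $\sigma$ small. Put
\[
w=\Pi(z-\lambda F_t(z)),\qquad v=z-w,\qquad \nu_w=v/\lambda-F_t(z)\in\mathcal N_\setX(w).
\]
Every element of $\nabla g_t(z)+\mathcal N_\setX(z)$ has the form $\xi=M_t^\top v+\nu_z-\nu_w$, with $\nu_z\in\mathcal N_\setX(z)$. Also,
\begin{equation}\label{eq:sand}
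\frac{\|v\|^2}{2\lambda}\le g_t(z)\le\frac{\|v\|^2}{2\lambda}+\langle\nu_z-\nu_w,v\rangle\le C\|v\|^2+\|v\|\|\xi\| .
\end{equation}
So it suffices to prove $\|\xi\|\ge\varepsilon\|v\|$. Suppose not. Then $\|\nu_z-\nu_w\|\le C\|v\|$. Since $\|F_t(w)+\nu_w\|\le C\|v\|$, property (R) gives $\|w\|\le C$.

Let $S_0=\supp z\cap\supp w$ and $S=\supp z\cup\supp w$. Obtain $\hat z\in\setX$ by deleting the entries of $w$ outside $S_0$ and rescaling each block. The deleted mass is at most $\sqrt n\,\|v\|$ per block, so $\|\hat z-w\|\le C\|v\|$.

In a given block, let $c_z$ and $c_w$ be the maxima of $\nu_z$ and $\nu_w$. Pairing $\nu_z-\nu_w$ with that block of $\hat z$ gives $\sqrt n\,|c_z-c_w|\le C\|v\|$. Let $\hat\nu$ equal $c_w$ on $S$ and $\nu_w$ elsewhere. Then $\hat\nu\in\mathcal N_\setX(\hat z)$ and $\|\hat\nu-\nu_w\|\le C\|v\|$. Hence (R), applied at $(\hat z,\hat\nu)$, covers every $T$ with $S_0\subset T\subset S$. The matrix
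\[
M'=M_t^\top-\xi v^\top/\|v\|^2
\]
differs from $M_t^\top$ by less than $\varepsilon$. So its compression to each such $E_T$ has positive determinant.

For $i\in S$, a comparison of signs gives
\[
(\nu_z-\nu_w)_i=c_z-c_w+d_iv_i,\qquad d_i\ge0,\qquad d_i=0\mbox{ on }S_0 .
\]
Thus $0\ne v\in E_S$ lies in the kernel of the compression of $M'+\operatorname{diag}(d)$ to $E_S$.

We finish with the usual $P$-matrix argument (cf.~\cite{FP03}). For any matrix $H$, the determinant of its compression to $E_T$ is
\[
\frac1{k_1k_2}\det\begin{pmatrix}H_{TT}&U\\-U^\top&0\end{pmatrix},
\]
where the columns of $U$ are the indicators of $T_1$ and $T_2$. Take $H=M'+\operatorname{diag}(d)$ and $T=S$, and expand in the variables $d_i$, $i\in S\setminus S_0$. Every coefficient is a positive multiple of one of the positive determinants above. So the compression is nonsingular, a contradiction. This proves \eqref{eq:KL}.

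\textit{\underline{Step 3:} Uniqueness and continuation.}

Inequality \eqref{eq:KL} implies the gap condition, so $\setS_t$ is connected by Lemma~\ref{lem:conn}. By (R), there is at most one solution with any given support. Hence $|\setS_t|=1$.

The Lipschitz constant of $\nabla g_t$ is bounded independently of $n$. For a small constant step, the PG iterate $z^+$ satisfies
\[
g_t(z)-g_t(z^+)\ge c\|z^+-z\|^2,\qquad \dist\big(0,\nabla g_t(z^+)+\mathcal N_\setX(z^+)\big)\le C\|z^+-z\|.
\]
By \eqref{eq:KL}, each step on $\{g_t\le\sigma\}$ reduces $g_t$ by a constant factor. On this set $\|z\|\le C$, so $|g_{t'}(z)-g_t(z)|\le C|t-t'|$.

Start at the barycenter, which solves (VIP$_1$). Repeatedly lower $t$ by $\sigma/(2C)$, stopping at $t_0$, and restore $g_t\le\sigma/2$ in $O(1)$ steps. This reaches $t_0$ in $O(1)$ steps in total. Linear convergence then gives the stated bound.
\end{proof}

\appendix

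\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Choose orthonormal bases of the two blocks that extend bases of $E_T$. Then $J_T=I+G$, where the nonzero entries of $G$ are independent $N(0,1/(s^2n))$ variables. They occupy the positions whose column belongs to $E_T$ and whose row belongs to the opposite block. By the Cauchy--Binet formula,
\[
e^{2\ell_\eta(J_T)}=\sum_j\eta^{2j}\sum(\mbox{minor of order }2n-j)^2 .
\]

Expand a minor into monomials in the entries of $G$. These monomials have coefficients $\pm1$ and are orthogonal in $L^2$. Among the indices whose row and column are both retained, suppose that a monomial uses $a$ indices of the first block and $b$ of the second. Then $|a-b|\le j$, and there are at most $\binom{k_1}a\binom{k_2}b$ choices of these indices.

Given the indices, the monomial uses $a'\ge a$ and $b'\ge b$ prescribed columns of the two blocks, with $a'+b'\le a+b+j$. There are at most $a'!\,b'!\le a!\,b!\,n^{a'+b'-a-b}$ matchings. So the second moment of the minor is at most
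\[
C^j\sum_{|a-b|\le j}\frac{(k_1)_a(k_2)_b}{(s^2n)^{a+b}}\le C^{2j}(n+1)^2e^{2h_{s^4}(T)}.
\]
Summing over the $\binom{2n}j^2$ minors and over $j$ gives
\[
\EE e^{2\ell_\eta}\le(n+1)^2(1+C\eta)^{4n}e^{2h_{s^4}(T)}.
\]
Conversely, the term $j=0$ gives
\[
\EE e^{2\ell_\eta}\ge\sum_a\frac{(k_1-1)_a(k_2-1)_a}{(s^2n)^{2a}}\ge c\,e^{2h_{s^4}(T)}.
\]

The function $\ell_\eta(J_T)$ is $(C/\eta)$-Lipschitz in the standardized Gaussian entries. Therefore
\[
0\le\log\EE e^{2\ell_\eta}-2\EE\ell_\eta\le C/\eta^2,\qquad
\PP(|\ell_\eta-\EE\ell_\eta|>\eta n)\le2e^{-c\eta^4n^2}.
\]
Since $\eta^4n^2\ge n^{6/5}$, a union bound over the at most $4^n$ supports completes the proof. \qed

\section{Proof of Lemma~\ref{lem:crowd}}\label{app:crowd}

On $\setB$, round $\|x\|$ and $\|y\|$ up to multiples $X$ and $Y$ of $1/n$. There are $O(n^2)$ possible pairs, and $1\le X,Y\le C$. On the region belonging to a given pair, $\rho$ is at most $e^2$ times the density of
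\begin{equation}\label{eq:mix}
u=(Y\xi^1,X\xi^2)/(s\sqrt n),\qquad \xi^1,\xi^2\sim N(0,I_n)\mbox{ independent}.
\end{equation}

(i) The threshold of the first block is $\langle x,u^1-x\rangle/\sqrt n$, and similarly for the second block. Let $v(u)$ be $u$ with these thresholds subtracted. This map is Lipschitz on bounded sets, with a constant independent of $n$.

Let $u'\in\cell_T$ with $\|u-u'\|\le r$. At an index where $T$ and $T(u)$ disagree, $|v_i(u)|\le|v_i(u)-v_i(u')|$. The right side exceeds $\sqrt{r/n}$ for at most $Crn$ indices. So if $u$ is crowded and $r$ is small, at least $\beta n/4$ entries of $\xi^1$ or of $\xi^2$ lie in one interval of length $C\sqrt r$. This has probability at most $2^{n+1}(C\sqrt r)^{\beta n/4-1}$, which proves (i).

(ii) Choose $\beta'>0$ so that at most $e^{\beta n}$ supports differ from a given support in at most $\beta'n$ indices. Work on the event of Lemma~\ref{lem:bound}. If a zero $u_0$ is outside $\mathcal U$, every point within distance $r$ of $u_0$ is $(2r,\beta')$-crowded and satisfies $\|\Psi\|\le Cr$.

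For fixed $u\in\setB$, the probability of $\|\Psi(u)\|\le Cr$ is at most $e^{C'n}\rho(u)$ times the volume of a ball of radius $r$. Here $C'$ does not depend on $r\le1$. Integrate over the crowded points and apply (i) with $\Lambda=C'+1$. \qed

\section{Proof of Lemma~\ref{lem:slab}}\label{app:slab}

We first tilt the weights to remove large correlations, in the spirit of entropy-efficient measure decompositions~\cite{E20}. Put $K=L^{10}$. Let $\bar y$ maximize $\sum_j\eta_je^{-K\|y_j-\bar y\|^2/2}$, and let $\mu_j$ be the terms of this sum, normalized to total mass one. The point $\bar y$ is their weighted mean, so $\|\bar y\|\le R_1$. Hence $\mu_j\le e^{CK}\eta_j/V$. Maximality gives
\begin{equation}\label{eq:subg}
\sum_j\mu_je^{K\langle y_j-\bar y,v\rangle}\le e^{K\|v\|^2/2}\qquad\forall v\in\RR^n .
\end{equation}

The part of the ball of radius $R_1$ within distance $r_1/2$ of a two-dimensional subspace is covered by $O(1)$ balls of radius $r_1$. So it contains $y_j$ for at most $CVe^{-c_1n}$ indices. Let $b_j$ be the projection of $y_j$ onto $\bar y^\perp$. Discard the indices with $\|b_j\|<r_1/2$, which have $\mu$-mass $o(1)$, and renormalize $\mu$. Put $\hat b_j=b_j/\|b_j\|$ and $R_{jl}=\langle\hat b_j,\hat b_l\rangle$. By \eqref{eq:subg},
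\begin{equation}\label{eq:overlap}
\sum_{j,l}\mu_j\mu_l|R_{jl}|^k\le(Ck/K)^{k/2}\qquad(k\ge1).
\end{equation}

Condition on the component of $w$ along $\bar y$. Except with probability $e^{-L}$, its norm is at most $L$. The $j$th slab then becomes an event $\langle w,\hat b_j\rangle\in I_j$, where $I_j\subset[-CL,CL]$ is an interval of length at least $c\eta_j$. Its probability $\pi_j$ is at least $e^{-CL^2}\eta_j$. Define
\[
Z=\sum_j\frac{\mu_j}{\pi_j}\one\{\langle w,\hat b_j\rangle\in I_j\}.
\]
Since $\mu_j/\pi_j\le e^{CK}/V$, it suffices to prove $\PP(Z<1/2)\le Ce^{-L}$.

Let $H_k$ be the orthonormal Hermite polynomials. Then
\[
Z=1+\sum_{k\ge1}Z_k,\qquad Z_k=\sum_j\mu_jc_{jk}H_k(\langle w,\hat b_j\rangle),\qquad
\EE Z_k^2=\sum_{j,l}\mu_j\mu_lc_{jk}c_{lk}R_{jl}^k,
\]
where $c_{jk}$ is the Gaussian average of $H_k$ over $I_j$. We use the elementary bound $|H_k(x)|\le(2|x|+2)^k$ and Cram\'er's bound $|H_k(x)|\le2e^{x^2/4}$. They give
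\[
|c_{jk}|\le\min\{(CL)^k,e^{CL^2}\}.
\]

\emph{Degrees $k\le L^3$.} By \eqref{eq:overlap}, $\EE Z_k^2\le(CL^{-3/2})^k$. Gaussian hypercontractivity~\cite{J97} gives
\[
\|Z_k\|_L\le L^{k/2}\|Z_k\|_2\le(CL^{-1/2})^{k/2}.
\]
These norms sum to $o(1)$. So the low-degree part exceeds $1/4$ in absolute value with probability at most $e^{-L}$.

\emph{Degrees $k>L^3$.} Fix a small $c_0>0$. The pairs with $|R_{jl}|\le1-c_0$ contribute at most $e^{CL^2}(1-c_0)^{L^3}/c_0\le e^{-L}$ to the variance of the high-degree part.

If $|R_{jl}|>1-c_0$, then $y_l$ is within distance $r_1/2$ of the span of $\bar y$ and $y_j$. Each $j$ therefore has at most $CVe^{-c_1n}$ such partners. By Parseval's identity, $\sum_kc_{jk}^2=1/\pi_j$. So each such pair contributes at most
\[
\mu_j\mu_l(\pi_j\pi_l)^{-1/2}\le e^{CK}(\eta_j+\eta_l)/V^2 .
\]
Their total is at most $Ce^{CK-c_1n}\le e^{-L}$. Chebyshev's inequality completes the proof. \qed

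\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

Use the representation \eqref{eq:mix}. There $x=Y(\xi^1-a_1\one)_+/(s\sqrt n)$ with $|a_1|\le C$, and similarly for $y$. Put $Q_i=\|(\xi^i-a_i\one)_+\|^2$. On the region belonging to $(X,Y)$, we have $Q_i\ge cn$ and
\[
Q_1Q_2=s^4n^2\,\frac{\|x\|^2\|y\|^2}{X^2Y^2}\le s^4n^2.
\]
Round each $a_i$ down to a multiple of $1/n$. This can only increase $k_i$, and it changes $Q_i$ by a factor $1+O(1/n)$.

Since $s^2/2\ge1/4$, the $j$th factor in the product for $h_{s^2/2}$ exceeds $1$ only if $j<k_i/2$ for both $i$. Each factor is at most $4$. Hence
\[
e^{h_{s^2/2}}\le C\max_{j\le\min(k_1,k_2)/2}\ \prod_{i=1}^2(k_i)_j^{1/2}(nQ_i/2)^{-j/4}.
\]
There are polynomially many choices of $X,Y,a_i,k_i,j$, and the two blocks are independent. So it suffices to prove the following for one block, with $a$, $k\ge1$ and $j\le k/2$ fixed:
\begin{equation}\label{eq:oneblock}
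\EE\big[(k)_j^{1/2}(nQ/2)^{-j/4};\ \mbox{exactly $k$ entries exceed $a$}\big]\le n^C .
\end{equation}

First, $q(a)\ge2p(a)^2$. Indeed, equality holds at $a=0$, and
\[
(\log q-2\log p)'=2a\,(m'^2-mm'')/(pq)
\]
has the sign of $a$, because $m$ is log-concave. Given $k$, it follows that $nQ/2\ge np\sum_{l\le k}U_l$. Here $p=p(a)$, and the $U_l$ are independent copies of $(\xi-a)^2$, conditioned on $\xi>a$ and scaled to have mean one.

A nonnegative variable $v$ with log-concave density satisfies $\EE v^4\le6(\EE v^2)^2$~\cite{KPB}. Tilting by $e^{-\theta U}$, with $\theta\ge0$, preserves the log-concavity of the law of $\xi-a$. So $f(\theta)=\log\EE e^{-\theta U}$ satisfies $f''\le5f'^2$ and $f'(0)=-1$. Integration gives $\EE e^{-\theta U}\le(1+5\theta)^{-1/5}$. Negative powers are mixtures of exponentials, and therefore
\[
\EE\Big(\sum_{l\le k}U_l\Big)^{-j/4}\le5^{-j/4}\,\frac{\Gamma(k/5-j/4)}{\Gamma(k/5)} .
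\]

The probability of exactly $k$ exceedances is at most $(enp/k)^ke^{-np}$. Multiply this by $(np)^{-j/4}$, maximize over $np$, and apply Stirling's formula to the other factors. With $\theta=j/k\le1/2$ and $\chi(v)=v+(1-v)\log(1-v)$, the left side of \eqref{eq:oneblock} is at most
\[
n^C\exp\big(k\,[\chi(\theta/4)+\tfrac15\chi(5\theta/4)-\tfrac12\chi(\theta)]\big).
\]
Since $v^2/2+v^3/6\le\chi(v)\le v^2/(2-v)$, the bracket is at most
\[
\theta^2\Big(\frac1{32-4\theta}+\frac5{32-20\theta}-\frac14-\frac\theta{12}\Big).
\]
The expression in parentheses is convex, and it is negative at $\theta=0$ and $\theta=1/2$. This proves \eqref{eq:oneblock}. \qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\emph{The unconditioned matrix.} Let $d_1,d_2\le n$ satisfy $d_1d_2\le(s^4-\zeta)n^2$. Let $G$ have zero diagonal blocks of sizes $d_1,d_2$, and independent $N(0,1/n)$ entries elsewhere. We claim that, with probability at least $1-e^{-cn}$,
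\begin{equation}\label{eq:plain}
\smin(I+\tau G)\ge c\qquad\mbox{for all }\tau\in[0,1/s].
\end{equation}
By continuity, this also gives $\det(I+G/s)>0$. Since $\|G\|\le3$ with probability at least $1-e^{-cn}$, a finite grid reduces the claim to a fixed $\tau$, with constants uniform in $\tau$.

Gordon's theorem~\cite{Go85} compares two centered Gaussian processes indexed by $(v,w)$. Suppose that their covariances agree when $v=v'$, and that the covariance of the first is at least that of the second otherwise. Then, after any common deterministic function is added, $\min_v\max_w$ of the first process stochastically dominates that of the second.

Write $\bar\imath=3-i$, and take
\[
\langle w,Gv\rangle+\sum_i\gamma_i\|w^i\|\|v^{\bar\imath}\|
\qquad\mbox{and}\qquad
\sum_i\big(\|v^{\bar\imath}\|\langle f_i,w^i\rangle+\|w^i\|\langle f'_{\bar\imath},v^{\bar\imath}\rangle\big).
\]
The scalars $\gamma_i$ and the entries of $f_i,f_i'\in\RR^{d_i}$ are independent $N(0,1/n)$ variables. The difference of the covariances is
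\[
\frac1n\sum_i\big(\|w^i\|\|w'^{\,i}\|-\langle w^i,w'^{\,i}\rangle\big)\big(\|v^{\bar\imath}\|\|v'^{\,\bar\imath}\|-\langle v^{\bar\imath},v'^{\,\bar\imath}\rangle\big),
\]
so the hypotheses hold. Multiply both processes by $\tau$, add $\langle w,v\rangle$, and use the index sets $\|v\|=1$ and $\|w\|\le1$. Restricting to $\gamma_1,\gamma_2\le0$ gives
\[
\PP(\smin(I+\tau G)<c)\le4\,\PP\Big(\min_{\|v\|=1}\max_i\big\{\|b_i\|+\tau\langle f'_{\bar\imath},v^{\bar\imath}\rangle\big\}<c\Big),
\qquad b_i=v^i+\tau\|v^{\bar\imath}\|f_i .
\]

Put $\phi_i=d_i/n$. Suppose first that the Gram matrix of $(f_i,f_i')$ is exactly $\phi_iI$. Then $\langle f_i',v^i\rangle=\langle f_i',b_i\rangle$. If both expressions in braces are nonpositive, then $\|b_i\|\le\tau\sqrt{\phi_{\bar\imath}}\,\|b_{\bar\imath}\|$ for both $i$. Since $\tau^4\phi_1\phi_2<1$, we get $b_1=b_2=0$. Then $\|v^i\|=\tau\sqrt{\phi_i}\,\|v^{\bar\imath}\|$ for both $i$, which forces $v=0$. So the minimum is positive.

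The expressions involve only three vectors per block. By compactness, the minimum is bounded below uniformly in $\tau,\phi_1,\phi_2$, and it stays so when the Gram matrices are perturbed by a small constant. Larger perturbations have exponentially small probability. This proves \eqref{eq:plain}.

\emph{The conditioned matrix.} Let $(x,y)=\Pi_T(u)$. Both blocks have bounded norm, so $k_i\ge cn$. Put $(x_\circ,y_\circ)=P_Tu=P_T(x,y)$. Split $E_T=E_0\oplus E_1$ orthogonally, where $E_1$ is spanned by unit vectors along $x_\circ$ and $y_\circ$. If one of these vanishes, use any unit tangent vector in its block.

Vectors in $E_0$ are blockwise orthogonal to $(x,y)$. By \eqref{eq:cond}, the $E_0\times E_0$ block of $K_T$ is therefore an unconditioned matrix $I+G/s$. The $E_1\times E_0$ block is centered Gaussian with entry variances $O(1/n)$, and it is independent of all rows indexed by $E_0$. With probability at least $1-e^{-cn}$, all blocks have bounded norm and \eqref{eq:plain} holds.

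Conditionally on such rows indexed by $E_0$, the Schur complement on $E_1$ is
\[
\begin{pmatrix}1&-\|x_\circ\|\|y_\circ\|/\|y\|^2\\-\|x_\circ\|\|y_\circ\|/\|x\|^2&1\end{pmatrix}+O(\|e\|),
\]
plus centered Gaussian entries of variance $O(1/n)$. By \eqref{eq:angle}, the displayed matrix has determinant at least $1/\|x\|^2\ge c$. For small $\|e\|$, the Schur complement therefore has positive determinant and bounded inverse, except with exponentially small probability. Block elimination gives $\det K_T>0$ and $\|K_T^{-1}\|\le C$. \qed

\begin{thebibliography}{99}\small
\bibitem{A22} I. Akjouj, M. Barbier, M. Clenet, W. Hachem, M. Ma\"ida, F. Massol, J. Najim and V. C. Tran. Complex systems in ecology: a guided tour with large Lotka--Volterra models and random matrices. arXiv:2212.06136.
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33 (2005).
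\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{E20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020).
\bibitem{FP03} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{F92} M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. \emph{Math. Program.} 53 (1992).
\bibitem{G07} T. Galla. Two-population replicator dynamics and number of Nash equilibria in matrix games. \emph{EPL} 78 (2007), 20005.
\bibitem{Go85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50 (1985).
\bibitem{HS23} B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
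\bibitem{J97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KPB} S. Karlin, F. Proschan and R. E. Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific J. Math.} 11 (1961).
\bibitem{K22} P. Kivimae. Concentration of equilibria and relative instability in disordered non-relaxational dynamics. Preprint, 2022.
\bibitem{MB05} A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. \emph{Games Econom. Behav.} 51 (2005).
\bibitem{OD92} M. Opper and S. Diederich. Phase transition and $1/f$ noise in a game dynamical model. \emph{Phys. Rev. Lett.} 69 (1992), 1616.
\bibitem{R23} V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner. Generalized Lotka--Volterra equations with random, non-reciprocal interactions: the typical number of equilibria. arXiv:2212.01837.
\bibitem{RV08} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218 (2008).
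\bibitem{Sh87} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23 (1987).
\bibitem{S17} E. Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45 (2017).
\bibitem{ZZZ} L. Zhao, D. Zhu and S. Zhang. New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions. arXiv:2510.12105.
\end{thebibliography}

\end{document}
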